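\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\esp{\mathbb E}
\newcommand\mbf{\mathbf}
\newcommand\mcal{\mathcal}
\newcommand\mrm{\mathrm}
\newcommand\Gau{\mathrm{Gau}}

\title{A short cumulant proof of the traffic equivalence for profiled Pennington-Worah matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ and $X$ be independent rectangular matrices of proportional sizes, obtained by applying bounded convergent variance profiles to matrices of centered i.i.d.\ entries with all moments finite. For an odd polynomial $h$, Dabo and Male split the matrix $h[\{WX/\sqrt{N_0}\}]$ into a linear part, chaotic parts, a deformation and a remainder, and gave a joint traffic equivalent for these components. We give a short self-contained proof of their theorem, with two normalizing factors of the printed statement corrected. The proof compares joint cumulants of matrix entries. One counting identity bounds all these cumulants and shows that only single edges and cycles matter. The argument also covers arbitrary polynomials, once the terms in which all summation indices are paired have been removed.
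\end{abstract}

\noindent Primary 15B52, 46L54; Keywords: Large Random Matrices, Traffic Distribution, Cumulants

\medskip

\noindent{\bf Notations:} We write $[n]=\{1,\ldots,n\}$, and $\mcal P(E)$ for the set of partitions of a finite set $E$. The matrix $h[\{A\}]$ is obtained by applying $h$ to each entry of $A$. Entry-wise products and powers are written $A\circ B$ and $A^{\circ k}$. The letter $\xi$ denotes a standard real Gaussian variable, and $h_n(y)=y^n$. Limits are taken as $N\to\infty$. The constants in $O(\cdot)$ may depend on the model and on the labeled graph under study, but never on matrix indices.

\section{Introduction}

This note concerns the following random matrices, which Pennington and Worah \cite{PW17} proposed as a model for one layer of a neural network.

\begin{definition}\label{Def:Model}
Let $W$ and $X$ be real random matrices of sizes $N_1\times N_0$ and $N_0\times N_2$. Put $N=N_0+N_1+N_2$ and $\psi_i=N_i/N$. The \emph{Pennington-Worah matrix} of a polynomial $h$ is
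\[
Y(h)=\frac{\sqrt{\psi_0}}{\sqrt N}\;h\Big[\Big\{\frac{WX}{\sqrt{N_0}}\Big\}\Big].
\]
\end{definition}

The limiting singular value distribution was found in \cite{PW17} for Gaussian entries, and by Benigni and P\'ech\'e \cite{BP21} for more general i.i.d.\ entries. P\'ech\'e \cite{Pec19} recognized it as the one of a multiple of $WX$ plus an independent Gaussian matrix. Dabo and Male \cite{DM24} refined this ``linear plus chaos'' description in three ways. They allow variance profiles, they attach each term of the equivalent to an explicit component of $Y(h)$, and they work with the traffic distribution of \cite{Mal20}, which records the expected sums along all connected graphs.

The proof in \cite{DM24} expands moments on a graph with one new vertex for each summation index. It bounds the order of each quotient of this graph by means of two further graphs, and shows through a sequence of neighboring and separation arguments that the leading quotients come from pseudo-cacti. The equivalent is then analyzed with a substitution lemma for profiles and asymptotic traffic independence.

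We prove the same theorem, under the same hypotheses, without these steps. Two normalizing factors have to be changed in the printed statement, as explained in Section \ref{Sec:Comments}. Our argument answers three questions.
\begin{enumerate}
\item {\bf What has to be compared?} Only the joint cumulants of the entries along connected graphs, at the scale $N^{1-|V|}$, where $|V|$ is the number of vertices (Proposition \ref{Prop:Compare}). There is no need to describe the support of the limit.
\item {\bf Which cumulants survive?} Those of single edges and of cycles. The exponent of $N$ in any term is minus a sum of quantities that are visibly non-negative (Lemma \ref{Lem:Count}).
\item {\bf Why does the equivalent have three parts?} An edge gives a mean, reproduced by a deterministic matrix. A cycle along which a single index is shared is reproduced by $WX$. A cycle can share several indices only if its length is two, and it then gives a covariance, reproduced by a Gaussian noise.
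\end{enumerate}

The use of cumulants of entries for such models is not new. Piccolo and Schr\"oder \cite{PS21} computed the cumulants along cycles for i.i.d.\ matrices $W$ and $X$, as an input for the resolvent method. Cumulants of entry-wise functions of matrices are also studied by Bernard and Hruza \cite{BH24} for structured ensembles, and by Speicher and Wendel \cite{SW24} for orthogonally invariant ones. We take this point of view from these works. The leading index patterns on a cycle go back to \cite{BP21}, and the decomposition and the form of the equivalent are those of \cite{DM24}. Traffic distributions of other non-linear models are computed by Guionnet and Piccolo \cite{GP25} for heavy-tailed weights, and by Yun and Dudeja \cite{YD26} for rotationally invariant matrices. Our contribution is the identity \eqref{Eq:Identity}, which treats all graphs and all components at once, and the short proof built on it. We use no outside result except the elementary properties of cumulants recalled in Section \ref{Sec:Cumulants}.

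\section{Hypotheses and traffic equivalence}

\subsection{The model and its decomposition}

\begin{hypothesis}\label{Hyp}
The ratios $\psi_0,\psi_1,\psi_2$ have positive limits, and $W=\Gamma_w\circ W'$, $X=\Gamma_x\circ X'$, where the following holds.
\begin{enumerate}
\item The matrices $W'$ and $X'$ are independent. Each has real i.i.d.\ entries, centered and of variance one, whose law does not depend on $N$ and has all its moments finite. The third moments are denoted $m_w^{(3)}$ and $m_x^{(3)}$.
\item The \emph{profiles} $\Gamma_w,\Gamma_x$ are deterministic real matrices with uniformly bounded entries. They converge in graphon distribution: for all finite sets $S_0,S_1,S_2$ and all integers $p_{us},q_{sv}\geq0$, the average of
\begin{equation}\label{Eq:Graphon}
\prod_{u\in S_1,\,s\in S_0}\Gamma_w(i_u,d_s)^{p_{us}}\prod_{s\in S_0,\,v\in S_2}\Gamma_x(d_s,j_v)^{q_{sv}}
\end{equation}
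over all choices of $i_u\in[N_1]$, $d_s\in[N_0]$, $j_v\in[N_2]$ has a limit.
\end{enumerate}
\end{hypothesis}

This is \cite[Hypothesis 2.1]{DM24}. The graphon condition is written there with a uniform injection into $[N]$, the matrices being completed by zeros. The two forms agree, since a uniform map is injective with probability $1-O(1/N)$ and the $\psi_i$ have positive limits.

Let $\lambda=(\lambda_1,\ldots,\lambda_\ell)$ be an integer partition of $|\lambda|\geq1$. We define the $N_1\times N_2$ matrix $A_\lambda$ by
\begin{equation}\label{Eq:Alambda}
A_\lambda(i,j)=\frac{1}{N\,N_0^{(|\lambda|-1)/2}}\sum_{\substack{d_1,\ldots,d_\ell\in[N_0]\\ \text{pairwise distinct}}}\ \prod_{r=1}^{\ell}\big(W(i,d_r)X(d_r,j)\big)^{\lambda_r}.
\end{equation}
This is the matrix $\gamma\gamma_0^{|\lambda|}Z(\lambda)$ of \cite{DM24}. Let $c_\lambda$ be the number of set partitions of $[\,|\lambda|\,]$ whose block sizes are given by $\lambda$. Expanding the $n$-th power of an entry of $WX$ gives $Y(h_n)=\sum_{\lambda\vdash n}c_\lambda A_\lambda$.

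We write $(2^k,1^m)$ for the partition with $k$ parts $2$ and $m$ parts $1$, and $(3,2^k)$ for the one with one part $3$ and $k$ parts $2$. Let $\mcal L$ be the set of integer partitions having at least one part different from $2$. It contains all partitions of odd integers.

\begin{definition}\label{Def:Decomposition}
For a polynomial $h=\sum_n a_nh_n$, each \emph{component} of $Y(h)$ is the sum of $a_{|\lambda|}c_\lambda A_\lambda$ over a class of partitions:
\begin{itemize}
\item for $Y^{\mrm{lin}}(h)$, the partitions $(2^k,1)$, $k\geq0$;
\item for $Y^{\mrm{per}}_m(h)$, where $m\geq2$, the partitions $(2^k,1^m)$, $k\geq0$;
\item for $Y^{\mrm{def}}(h)$, the partitions $(3,2^k)$, $k\geq0$;
\item for $\epsilon(h)$, all other elements of $\mcal L$.
\end{itemize}
\end{definition}

When $h$ is odd, this is \cite[Definition 2.3]{DM24}, and
\[
Y(h)=Y^{\mrm{lin}}(h)+\sum_{m\geq2}Y^{\mrm{per}}_m(h)+Y^{\mrm{def}}(h)+\epsilon(h).
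\]
For a general $h$, the matrix $Y(h)$ also contains the constant term and the terms indexed by $(2,\ldots,2)$. We make no claim about those terms.

\subsection{Traffic distributions of rectangular matrices}

A \emph{test graph} $T=(V,E,\omega)$ is a finite connected multigraph with at least one edge, in which $V=V_1\sqcup V_2$, each edge goes from $V_2$ to $V_1$, and each edge $e$ has a label $\omega_e$. An \emph{indexing} $\phi$ of $V$ is a pair of maps $V_1\to[N_1]$ and $V_2\to[N_2]$. It is \emph{injective} if both maps are. For an edge $e$ with ends $v\in V_1$ and $v'\in V_2$, we put $\phi(e)=(\phi(v),\phi(v'))$.

\begin{definition}
Let $\mbf F=(F_\omega)_\omega$ be a family of random $N_1\times N_2$ matrices whose entries have finite moments. Set
\[
\tau_N[T(\mbf F)]=\frac1N\sum_{\phi}\esp\prod_{e\in E}F_{\omega_e}(\phi(e)),
\]
the sum being over all indexings. The family \emph{converges in traffic distribution} if $\tau_N[T(\mbf F)]$ has a limit for every test graph $T$. Two families are \emph{traffic equivalent} if both converge and the limits coincide.
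\end{definition}

In \cite{DM24} the matrices are placed in an off-diagonal block of an $N\times N$ matrix, and one considers $\esp[\frac1N\mrm{Tr}\,g(\mbf F)]$ for all connected graph monomials $g$. This gives the same notion. Indeed, the trace merges the input and output of $g$. If the resulting graph has no edge, the value is $1$. If one of its vertices is both a source and a target, the value is $0$. In all other cases it is a test graph in the above sense.

\section{Presentation of the result}

\subsection{Statement}

Define the bounded deterministic $N_1\times N_2$ matrices
\[
M_2=\big(N_0^{-1}\Gamma_w^{\circ2}\,\Gamma_x^{\circ2}\big)^{\circ1/2},\qquad
M_3=N_0^{-1}\Gamma_w^{\circ3}\,\Gamma_x^{\circ3},\qquad
C_m(h)=\frac1{m!}\,\esp\,h^{(m)}\big[\{\xi M_2\}\big].
\]
Let $G_w$, $G_x$ and $Z_m$, $m\geq2$, be independent matrices with i.i.d.\ standard real Gaussian entries, of sizes $N_1\times N_0$, $N_0\times N_2$ and $N_1\times N_2$ respectively. Put $W^\Gau=\Gamma_w\circ G_w$ and $X^\Gau=\Gamma_x\circ G_x$.

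\begin{theorem}\label{MainTh}
Assume Hypothesis \ref{Hyp}. The family
\[
\big(Y^{\mrm{lin}}(h),\ (Y^{\mrm{per}}_m(h))_{m\geq2},\ Y^{\mrm{def}}(h),\ \epsilon(h)\big)_{h\in\mathbb C[y]}
\]
is traffic equivalent to $\big(Y^{\lozenge\mrm{lin}}(h),(Y^{\lozenge\mrm{per}}_m(h))_{m\geq2},Y^{\lozenge\mrm{def}}(h),0\big)_{h\in\mathbb C[y]}$, where
\begin{align*}
Y^{\lozenge\mrm{lin}}(h)&=C_1(h)\circ\frac{W^\Gau X^\Gau}{N},\\
Y^{\lozenge\mrm{per}}_m(h)&=\sqrt{\psi_0\,m!}\;M_2^{\circ m}\circ C_m(h)\circ\frac{Z_m}{\sqrt N},\\
Y^{\lozenge\mrm{def}}(h)&=\frac{m_w^{(3)}m_x^{(3)}}{N}\,M_3\circ C_3(h).
\end{align*}
In particular, the family $(Y(h))_{h\ \mrm{odd}}$ is traffic equivalent to the family of sums $Y^{\lozenge\mrm{lin}}(h)+\sum_{m\geq2}Y_m^{\lozenge\mrm{per}}(h)+Y^{\lozenge\mrm{def}}(h)$.
\end{theorem}

\subsection{Comments on the normalization}\label{Sec:Comments}

For odd polynomials, this is \cite[Theorem 3.1]{DM24} with two corrections. The factor $\sqrt{\psi_0\,m!}\,M_2^{\circ m}$ is absent from the formula for $Y_m^{\lozenge\mrm{per}}$ printed there, and $M_3$ is replaced there by $\Lambda_3=\psi_0M_3$. The printed formulas cannot hold in general. To see this, take both profiles equal to $1$ and $h=h_3$, so that $Y_3^{\mrm{per}}(h)=A_{(1,1,1)}$ and $Y^{\mrm{def}}(h)=A_{(3)}$. Directly from \eqref{Eq:Alambda},
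\begin{align*}
\frac1N\sum_{i,j}\esp\big[A_{(1,1,1)}(i,j)^2\big]&=6\,\psi_0\psi_1\psi_2+o(1),\\
\frac1N\sum_{i,j}\esp\big[A_{(3)}(i,j)\big]&=\psi_1\psi_2\,m_w^{(3)}m_x^{(3)}.
\end{align*}
The printed equivalents give $\psi_1\psi_2$ and $\psi_0\psi_1\psi_2m_w^{(3)}m_x^{(3)}$ instead. The two values displayed above agree with Theorem \ref{MainTh}. They are also consistent with the moment formula that ends \cite[Section 5]{DM24}, so we regard the differences as slips in the statement.

\section{Traffic distributions from cumulants}

\subsection{Definitions and notations}\label{Sec:Cumulants}

The joint cumulant of a finite family of random variables with finite moments is
\begin{equation}\label{Eq:Cumulant}
\kappa(P_e:e\in E)=\sum_{\sigma\in\mcal P(E)}(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{B\in\sigma}\esp\prod_{e\in B}P_e .
\end{equation}
We use the following classical facts \cite{LS59}, \cite[Chapter 3]{PT11}. Cumulants are multilinear, and
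\begin{equation}\label{Eq:MomentCumulant}
\esp\prod_{e\in E}P_e=\sum_{\sigma\in\mcal P(E)}\prod_{B\in\sigma}\kappa(P_e:e\in B).
\end{equation}
A cumulant vanishes when its arguments split into two non-empty independent subfamilies. For jointly Gaussian variables, the cumulants of order at least three vanish.

For a test graph $T$ and an injective indexing $\phi$, we put
\[
\kappa^{\mbf F}_T(\phi)=\kappa\big(F_{\omega_e}(\phi(e)):e\in E\big).
\]
Given an indexing $\phi$, let $\Gamma_v(d)=\Gamma_w(\phi(v),d)$ for $v\in V_1$ and $\Gamma_v(d)=\Gamma_x(d,\phi(v))$ for $v\in V_2$. For a function $f$ on $[N_0]$, let $\langle f\rangle=N_0^{-1}\sum_d f(d)$. Thus, if $e$ has ends $v$ and $v'$,
\begin{equation}\label{Eq:M}
M_2(\phi(e))^2=\langle\Gamma_v^2\Gamma_{v'}^2\rangle,\qquad M_3(\phi(e))=\langle\Gamma_v^3\Gamma_{v'}^3\rangle .
\end{equation}

A \emph{profile polynomial} is a function of $\phi$ given by a fixed polynomial in $\psi_0$ and in averages $\langle\prod_v\Gamma_v^{p_v}\rangle$, with integers $p_v\geq0$. Such a function $K$ is uniformly bounded, and
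\begin{equation}\label{Eq:Average}
N^{-|V|}\sum_{\phi\ \text{injective}}K(\phi)\quad\text{has a limit.}
\end{equation}
Indeed, including the non-injective indexings changes this quantity by $O(1/N)$. Each monomial then becomes an average of the form \eqref{Eq:Graphon}, with one element of $S_0$ for each bracket, multiplied by powers of the $\psi_i$.

\subsection{A comparison principle}

The following observation is used twice, with $r=1$ and with $r=2$.

\begin{lemma}\label{Lem:Gluing}
Let $S_1,\ldots,S_p$ be finite sets. Assume that each $S_a$, $a\geq2$, has at least $r$ points in $S_1\cup\dots\cup S_{a-1}$. Then
$|S_1\cup\dots\cup S_p|-r\leq\sum_{a=1}^p(|S_a|-r)$.
\end{lemma}

\begin{proof}
Each set after the first brings at most $|S_a|-r$ new points.
\end{proof}

\begin{proposition}\label{Prop:Compare}
Assume Hypothesis \ref{Hyp}, and let $\mbf F$ be a family of random $N_1\times N_2$ matrices with finite moments such that the following holds.
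\begin{enumerate}
\item[(i)] If $I\cap I'=\emptyset$ and $J\cap J'=\emptyset$, the entries of $\mbf F$ in $I\times J$ are jointly independent of those in $I'\times J'$.
\item[(ii)] For each test graph $T$ there is a profile polynomial $K_T$ such that
\[N^{|V|-1}\kappa_T^{\mbf F}(\phi)=K_T(\phi)+o(1),\]
uniformly over injective indexings $\phi$.
\end{enumerate}
Then $\mbf F$ converges in traffic distribution, and the limit depends only on the functions $K_T$.
\end{proposition}

\begin{proof}
Let $\tau_N^0[T(\mbf F)]$ be defined like $\tau_N[T(\mbf F)]$, with injective indexings only. Sorting the indexings by their coincidences writes $\tau_N[T(\mbf F)]$ as the sum of $\tau_N^0$ over the quotients of $T$ by partitions of $V_1$ and of $V_2$. These quotients are test graphs, so it is enough to treat $\tau_N^0$.

Apply \eqref{Eq:MomentCumulant}. For $B\subset E$, let $T_B$ be the subgraph formed by the edges of $B$, and $V_B$ its vertex set. By (i), a partition $\sigma$ contributes only if all the $T_B$, $B\in\sigma$, are connected. As $T$ is connected, the sets $V_B$ can be listed so that each one after the first meets an earlier one. Lemma \ref{Lem:Gluing} with $r=1$ gives
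\[
\Delta(\sigma):=\sum_{B\in\sigma}(|V_B|-1)-(|V|-1)\geq0 .
\]
Summing over these partitions and using (ii), we get
\begin{equation}\label{Eq:Tau0}
\tau_N^0[T(\mbf F)]=\sum_\sigma N^{-\Delta(\sigma)}\Big(N^{-|V|}\sum_{\phi\ \text{injective}}\ \prod_{B\in\sigma}K_{T_B}(\phi|_{V_B})+o(1)\Big).
\end{equation}
A product of profile polynomials is a profile polynomial, so each term converges by \eqref{Eq:Average}.
\end{proof}

\section{Cumulants of the components}

Let $\mbf A=(A_\lambda)_{\lambda\in\mcal L}$. From now on the labels of test graphs are partitions $\lambda_e\in\mcal L$. Two parallel edges count as a cycle of length $2$. We single out two kinds of test graphs.
\begin{enumerate}
\item[(a)] The graph $T$ is a single edge $e$, with label $(3,2^k)$. We then set
\[
K_T(\phi)=m_w^{(3)}m_x^{(3)}\,M_3(\phi(e))\,M_2(\phi(e))^{2k}.
\]
\item[(b)] The graph $T$ is a simple cycle of length $L\geq2$, its labels are $(2^{k_e},1^m)$ with the same $m\geq1$ on all edges, and $m=1$ or $L=2$. We then set
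\[
K_T(\phi)=\psi_0\,m!\,\Big\langle\prod_{v\in V}\Gamma_v^2\Big\rangle^m\prod_{e\in E}M_2(\phi(e))^{2k_e}.
\]
\end{enumerate}
For all other test graphs we set $K_T=0$. By \eqref{Eq:M}, each $K_T$ is a profile polynomial. The aim of this section is the following estimate.

\begin{proposition}\label{Prop:Cumulants}
Under Hypothesis \ref{Hyp}, for every test graph $T$ labeled in $\mcal L$, and uniformly over injective indexings,
\[
N^{|V|-1}\kappa_T^{\mbf A}(\phi)=K_T(\phi)+O(N^{-1/2}).
\]
\end{proposition}

\subsection{Expansion over colorings}

Fix $T$ and an injective $\phi$, and put $n=\sum_e|\lambda_e|$. Let $U_v(d)=W(\phi(v),d)$ for $v\in V_1$ and $U_v(d)=X(d,\phi(v))$ for $v\in V_2$. The variables $U_v(d)$ are independent and centered, and $U_v(d)$ has variance $\Gamma_v(d)^2$.

A \emph{coloring} assigns a color in $[N_0]$ to each part of each label $\lambda_e$, so that different parts on the same edge get different colors. Parts of equal size are regarded as distinct objects. Let $D$ be the set of colors used. Let $\mu_e(d)$ be the size of the part of $\lambda_e$ with color $d$, or $0$ if there is no such part. We put
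\[
\deg_d(v)=\sum_{e\ni v}\mu_e(d),\qquad V_d=\{v\in V:\deg_d(v)>0\}.
\]
For an edge $e$ with ends $v,v'$, let $P_e=\prod_{d\in D}(U_v(d)U_{v'}(d))^{\mu_e(d)}$. By \eqref{Eq:Alambda} and multilinearity,
\begin{equation}\label{Eq:Expansion}
N^{|V|-1}\kappa_T^{\mbf A}(\phi)=N^{|V|-1-|E|}\,N_0^{-(n-|E|)/2}\sum_{\text{colorings}}\kappa(P_e:e\in E).
\end{equation}

A coloring contributes to \eqref{Eq:Expansion} only if it is \emph{admissible}, in the following sense.
\begin{enumerate}
\item[(A1)] There is no pair $(v,d)$ with $\deg_d(v)=1$.
\item[(A2)] The set $E$ cannot be split into two non-empty sets that use disjoint sets of colors.
\end{enumerate}
Indeed, if $\deg_d(v)=1$, then $U_v(d)$ appears in exactly one $P_e$, to the first power, so every term of \eqref{Eq:Cumulant} vanishes. If (A2) fails, the $P_e$ split into two independent subfamilies.

The cumulants on the right of \eqref{Eq:Expansion} are $O(1)$, since the profiles are bounded and all moments are finite. There are $O(N^{|D|})$ colorings with a given number $|D|$ of colors. Any set of such colorings therefore contributes $O(N^\eta)$ to \eqref{Eq:Expansion}, where
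\[
\eta=|V|-1+|D|-\frac{|E|+n}2\ \in\ \tfrac12\mathbb Z .
\]

\subsection{The counting identity}

If $T$ is of kind (a), we call all its colorings \emph{principal}. If $T$ is of kind (b), a coloring is \emph{principal} when the parts $1$ have the same $m$ colors on every edge, and each part $2$ has a color that is used nowhere else. Other graphs have no principal coloring.

\begin{lemma}\label{Lem:Count}
Every admissible coloring satisfies $\eta\leq0$. If $\eta=0$, the coloring is principal.
\end{lemma}

\begin{proof}
Let $\deg(v)$ be the number of edges at $v$, and define
\[
\alpha=\sum_{d\in D}(|V_d|-2)-(|V|-2),\qquad
\beta(v)=(\deg(v)-2)+\sum_{d:\,v\in V_d}(\deg_d(v)-2).
\]
Put $s=\sum_d|V_d|$. We have $\sum_v\deg(v)=2|E|$ and $\sum_{v,d}\deg_d(v)=2n$. Hence $\alpha=s-2|D|-|V|+2$ and $\sum_v\beta(v)=2|E|-2|V|+2n-2s$, which gives
\begin{equation}\label{Eq:Identity}
-4\eta=2\alpha+\sum_{v\in V}\beta(v).
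\end{equation}

\emph{The term $\alpha$ is non-negative.} By (A2), for any non-empty proper subset of $D$, some edge carries both a color in this subset and a color outside it. So the colors can be listed in such a way that each one after the first shares an edge with an earlier one. The two colors then share both ends of that edge. The sets $V_d$ cover $V$, so Lemma \ref{Lem:Gluing} with $r=2$ gives $\alpha\geq0$.

\emph{Each $\beta(v)$ is non-negative.} If $\deg(v)\geq2$, all the terms of $\beta(v)$ are non-negative by (A1). In this case $\beta(v)=0$ forces
\begin{equation}\label{Eq:Two}
\deg(v)=2\quad\text{and}\quad\deg_d(v)\in\{0,2\}\ \text{ for all }d.
\end{equation}
If $v$ is a leaf, with edge $e$, the non-zero numbers $\deg_d(v)$ are the parts of $\lambda_e$. They are all at least $2$ by (A1), and one of them is at least $3$ because $\lambda_e\in\mcal L$. So $\beta(v)\geq0$, and equality forces $\lambda_e=(3,2^k)$.

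This proves $\eta\leq0$. Assume now that $\eta=0$, so that $\alpha$ and all the $\beta(v)$ vanish.

Suppose that $T$ has a leaf. Its edge has a label $(3,2^k)$, so \eqref{Eq:Two} fails at the other end of this edge. That end is then a leaf too, and $T$ is of kind (a).

Otherwise \eqref{Eq:Two} holds at every vertex. Then $T$ is a simple cycle, of length $L$ say, and $\mu_e(d)+\mu_{e'}(d)\in\{0,2\}$ for consecutive edges $e,e'$. Hence all parts are $1$ or $2$, and a color given to a part $1$ on one edge is given to a part $1$ on every edge. Let $m$ be the number of these common colors. Then $\lambda_e=(2^{k_e},1^m)$, and $m\geq1$ because $\lambda_e\in\mcal L$. Finally,
\[
0=\alpha=(m-1)(L-2)+\sum_{d\ \text{not common}}(|V_d|-2),
\]
and all the terms are non-negative. So $m=1$ or $L=2$, and each remaining color touches only two vertices. By \eqref{Eq:Two}, such a color lies on a single edge. Thus $T$ is of kind (b) and the coloring is principal.
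\end{proof}

\subsection{Proof of Proposition \ref{Prop:Cumulants}}

By Lemma \ref{Lem:Count}, the non-principal colorings contribute $O(N^{-1/2})$ to \eqref{Eq:Expansion}. It remains to sum over the principal ones. In both cases below we obtain a normalized sum of bounded terms over pairwise distinct colors. Dropping the constraint that they be distinct costs $O(1/N)$.

\emph{Single edges.} Let $T$ be of kind (a), with vertices $v,v'$. The prefactor in \eqref{Eq:Expansion} is $N_0^{-(k+1)}$. For the colors $d_0,\ldots,d_k$, where $d_0$ is the color of the part $3$,
\[
\kappa(P_e)=\esp P_e=m_w^{(3)}m_x^{(3)}\,\Gamma_v(d_0)^3\Gamma_{v'}(d_0)^3\prod_{r=1}^k\Gamma_v(d_r)^2\Gamma_{v'}(d_r)^2 .
\]
By \eqref{Eq:M}, the sum over colors gives $K_T(\phi)+O(1/N)$.

\emph{Cycles.} Let $T$ be of kind (b), and put $k=\sum_ek_e$. Since $m=1$ or $L=2$, we have
\[
n-|E|=2k+(m-1)L=2(k+m-1),\qquad (m!)^{L-1}=m!\,.
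\]
As $|V|=|E|$, the prefactor in \eqref{Eq:Expansion} is $N^{-1}N_0^{1-k-m}=\psi_0N_0^{-(k+m)}$.

Consider a principal coloring. If $B$ is a non-empty proper subset of $E$, some vertex $v$ meets exactly one edge of $B$. For a common color $d$, the variable $U_v(d)$ appears to the first power in $\prod_{e\in B}P_e$, and this product has mean zero. Only the one-block partition remains in \eqref{Eq:Cumulant}, so
\[
\kappa(P_e:e\in E)=\esp\prod_{e\in E}P_e=\prod_{d\in D}\prod_{v\in V_d}\Gamma_v(d)^2 .
\]
A principal coloring is specified by a list of $k+m$ distinct colors, one for each part $2$ and one for each part $1$ of a fixed edge, together with an ordering of the common colors on each of the $L-1$ other edges. The orderings give the factor $(m!)^{L-1}=m!$. Averaging over a common color gives $\langle\prod_v\Gamma_v^2\rangle$, and averaging over the color of a part $2$ of $\lambda_e$ gives $M_2(\phi(e))^2$. The total is $K_T(\phi)+O(1/N)$. \qed

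\section{The asymptotic equivalent}

\subsection{Cumulants of the three parts}

Define $\mbf A^\lozenge=(A_\lambda^\lozenge)_{\lambda\in\mcal L}$ by
\[
A^\lozenge_\lambda=
\begin{cases}
M_2^{\circ2k}\circ W^\Gau X^\Gau/N&\text{if }\lambda=(2^k,1),\\[3pt]
\sqrt{\psi_0\,m!}\;M_2^{\circ(2k+m)}\circ Z_m/\sqrt N&\text{if }\lambda=(2^k,1^m),\ m\geq2,\\[3pt]
m_w^{(3)}m_x^{(3)}\,M_3\circ M_2^{\circ2k}/N&\text{if }\lambda=(3,2^k),\\[3pt]
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{Lem:Equivalent}
The estimate of Proposition \ref{Prop:Cumulants} holds for $\mbf A^\lozenge$, with the same functions $K_T$.
\end{lemma}

\begin{proof}
Sort the labels into classes: for each $m\geq1$ the class $\{(2^k,1^m):k\geq0\}$, and one class for all other labels. The corresponding subfamilies of $\mbf A^\lozenge$ are independent. If $T$ has labels in two classes, both the cumulant and $K_T$ vanish. We may thus assume that $T$ uses a single class.

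\emph{The deformation.} In the last class the matrices are deterministic. Both the cumulant and $K_T$ vanish if $|E|\geq2$. For a single edge, $NA^\lozenge_{\lambda_e}(\phi(e))=K_T(\phi)$ by definition.

\emph{The noise.} In a class with $m\geq2$, the entries are centered, jointly Gaussian, and independent at different positions. Both the cumulant and $K_T$ vanish unless $T$ consists of two parallel edges $e,e'$. In that case, by \eqref{Eq:M},
\[
N\kappa_T^{\mbf A^\lozenge}(\phi)=\psi_0\,m!\,M_2(\phi(e))^{2m+2k_e+2k_{e'}}=K_T(\phi).
\]

\emph{The linear part.} In the class $m=1$, let $T'$ be the graph $T$ with all labels replaced by $(1)$. Passing from $T'$ to $T$ multiplies both the cumulant and the function $K$ by the bounded factor $\prod_eM_2(\phi(e))^{2k_e}$. So it suffices to treat $T'$. Now $W^\Gau X^\Gau/N$ is the matrix $A_{(1)}$ of the pair $(W^\Gau,X^\Gau)$, which satisfies Hypothesis \ref{Hyp}. Moreover $K_{T'}$ does not involve the laws of the entries. Proposition \ref{Prop:Cumulants}, applied to this pair, gives the claim.
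\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{MainTh}]
The entries of $\mbf A$ in $I\times J$ depend only on the rows of $W$ indexed by $I$ and the columns of $X$ indexed by $J$. So $\mbf A$ satisfies condition (i) of Proposition \ref{Prop:Compare}. The same holds for $\mbf A^\lozenge$, since the $Z_m$ have independent entries. By Proposition \ref{Prop:Cumulants} and Lemma \ref{Lem:Equivalent}, both families satisfy (ii) with the same $K_T$. Hence $\mbf A$ and $\mbf A^\lozenge$ are traffic equivalent.

The quantity $\tau_N$ is linear in the matrix attached to each edge, so traffic equivalence passes to finite linear combinations with constant coefficients. It remains to replace $A_\lambda$ by $A_\lambda^\lozenge$ in Definition \ref{Def:Decomposition}. A set with $2k$ elements has $\esp[\xi^{2k}]$ pairings, so
\[
c_{(2^k,1^m)}=\binom{2k+m}{m}\esp[\xi^{2k}],\qquad c_{(3,2^k)}=\binom{2k+3}{3}\esp[\xi^{2k}].
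\]
On the other hand, since the odd moments of $\xi$ vanish,
\[
C_m(h)=\sum_{k\geq0}a_{2k+m}\binom{2k+m}{m}\esp[\xi^{2k}]\,M_2^{\circ2k}.
\]
The replacement therefore turns $Y^{\mrm{lin}}(h)$, $Y_m^{\mrm{per}}(h)$, $Y^{\mrm{def}}(h)$ and $\epsilon(h)$ into $Y^{\lozenge\mrm{lin}}(h)$, $Y_m^{\lozenge\mrm{per}}(h)$, $Y^{\lozenge\mrm{def}}(h)$ and $0$. For odd $h$ the components add up to $Y(h)$, which gives the last assertion.
\end{proof}

\begin{remark}
The pseudo-cacti of \cite{DM24} were not needed, but they can be read off from \eqref{Eq:Tau0}. The incidence graph between the blocks of $\sigma$ and the vertices of $T$ is connected and has $\Delta(\sigma)$ independent cycles. A term survives in the limit only if this graph is a tree and every block is of kind (a) or (b). In that case $T$ is made of single edges and simple cycles, glued at vertices in a tree-like way.
\end{remark}

\end{document}
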